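# The Resolution Limit of Safe Screening for Logistic Regression with ℓ₀–ℓ₂ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening identifies parts of an optimal support by comparing objective values. We determine, up to logarithmic factors, how precisely objective values can locate that support. The setting is ridge-regularized logistic regression with $m$ Gaussian observations, $n\ge m$ features, and a cardinality bound $k$ of at least twice the true sparsity. Throughout the range $k\ll m\ll k^2$, the answer is $k^2/m$ features. Beyond this distance from the optimum, the objective grows at least quadratically. At this distance, with high probability, there is a solution whose optimality gap is only about $k/m^2$, far less than the contribution of one selected feature. Consequently, on typical data, the largest number of selected features that one additional bounded observation can displace is also of order $k^2/m$.

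## 1 Introduction

Sparse logistic regression predicts labels $y\in\{-1,1\}^m$ from a few columns of a matrix $A\in\mathbb R^{m\times n}$. Writing $A_i$ for the $i$-th row and $\ell(r)=\log(1+e^{-r})$, we study

$$
\eta_C=\min_{x\in\mathbb R^n}\ \frac1m\sum_{i=1}^m \ell(y_iA_ix)+\frac1\gamma\|x\|_2^2\quad\text{s.t.}\quad\|x\|_0\le k. \tag{CARD}
$$

Safe screening originates with El Ghaoui et al. (2010) for the lasso. Atamtürk & Gómez (2020) develop it for ℓ₀-regularized least squares, and Deza & Atamtürk (2022) for (CARD). Tan & Wang (2025) extend the least squares rules to cuts on several features. All of these ℓ₀ rules discard a choice when its lower bound exceeds a known upper bound. Their reach is therefore governed by one question: how different from the optimum can a nearly optimal support be? The same question governs whether the ridge term protects the selected features against small changes in the data.

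For least squares with a strong signal and $k$ equal to the true sparsity, the convex relaxation can be exact (Pilanci et al., 2015). Less is known when the budget exceeds the signal, so that features compete for the last places. Breiman (1996) argues from heuristics and simulations that subset selection is unstable. Xu et al. (2012) prove instability on worst-case data with redundant features. Obuchi et al. (2018) analyze the landscape of supports by the nonrigorous replica method when $k$, $m$ and $n$ are proportional. Gamarnik & Zadik (2017) study it below the sample size that the lasso needs. In mean-field spin glasses, distant states with a vanishing relative gap are known to exist (Chatterjee, 2014; Chen et al., 2018), and replica theory predicts distant states at the cost of a single spin (Franz & Parisi, 2000).

We prove an analogue of this last prediction for (CARD), up to logarithmic factors, with a matching upper bound on the distance. We know of no earlier result of this kind for sparse regression with $k\ll m$.

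The scale has a simple heuristic explanation. Exchanging $d$ features turns the residual vector by an angle of about $\sqrt{d/m}$. This moves about $k\sqrt{d/m}$ other features across the selection threshold, so the exchange sustains itself until $d\approx k^2/m$. The mechanism resembles the instability of de Almeida & Thouless (1978). Our proof uses an entropy inequality and the reversible-chain argument of Huang & Sellke (2025).

**Outline.** Section 2 sets up the model and a local expansion of the objective. Section 3 states and derives the two main results. Section 4 applies them to added observations and to screening rules, and Section 5 concludes.

## 2 Rescaled Formulation

The entries of $A$ are independent standard normals. The labels are drawn independently with $\Pr(y_i=1\mid A_i)=\sigma(A_i\beta)$, where $\sigma(r)=1/(1+e^{-r})$. This is the data model of the synthetic experiments of Deza & Atamtürk (2022). Put $L=\log n$, fix $\Lambda\ge1$, and assume

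$$
\|\beta\|_2\le\Lambda,\quad \|\beta\|_0\le k/2,\quad \Lambda^{-1}\le\gamma\le\Lambda,\quad m\le n,\quad kL^{200}\le m\le k^2L^{-200}.
$$

For example, one may take $m=k^a$ with $1<a<2$ and $n\ge m$ polynomial in $k$. The powers of $L$ are not optimized. Constants $c,C>0$ depend only on $\Lambda$ and may change between occurrences, and $n$ is sufficiently large. *With overwhelming probability* (w.o.p.) means that the failure probability is below any prescribed power of $1/n$, for suitable constants. Define

$$
\psi=k/m,\qquad d_*=k^2/m,\qquad \varepsilon(d)=\sqrt{dL/m}+\psi L .
$$

Thus $d_*=k\psi$ and $\sqrt{d_*/m}=\psi$.

Let $B=\operatorname{diag}(y)A/\sqrt m$, $w=\sqrt m\,x$ and $\lambda=2/\gamma$. Then $m$ times the objective is

$$
F(w)=\sum_i\ell(B_iw)+\tfrac\lambda2\|w\|^2 .
$$

The residual vector is $\alpha(w)=\sigma(-Bw)$, and we put $h(w)=-\nabla F(w)=B^\top\alpha(w)-\lambda w$.

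A *support* is a set $S$ of $k$ features. Its fit $w^S$ minimizes $F$ over vectors that vanish outside $S$, and $f(S)=F(w^S)$. The distance between supports is $|S\setminus S'|$. For $S\ne S'$, the difference $f(S)-f(S')$ is a nonzero analytic function of $B$. Hence the optimal support $S(B)$ is almost surely unique. Its value is $V(B)$.

The rows of $\sqrt mB$ are independent, with density $2\sigma(a\cdot\beta)$ relative to the standard Gaussian measure $\mathsf G$. A feature is *null* if $\beta_j=0$. The null columns $g_j$ of $\sqrt mB$ are standard Gaussian and independent of all other columns. We write $B^{-j}$ for $B$ without column $j$, and $B\oplus g$ for $B$ with the column $g/\sqrt m$ appended. For an independent Gaussian $g$, the latter is an instance with one more null feature, and the lemmas below apply to it as well.

Let $Q(\theta)=\Pr(|Z|\ge\theta)$ for a standard normal $Z$. For $\theta\ge1$, the normal density at $\theta$ has order $\theta Q(\theta)$. For $\theta\le 2L$, a shift by $O(1/L)$ changes $Q(\theta)$ by a bounded factor. We use three standard tools (Boucheron et al., 2013, Chapters 2, 4 and 5).

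* **Bernstein's inequality.** If $\mathbb E|\xi|^p\le vC^pp!$ for all integers $p\ge2$, then an average of $m$ independent copies is within $C'(\sqrt{vs/m}+s/m)$ of its mean with probability at least $1-2e^{-s}$.
* **Gaussian concentration.** If a set has Gaussian measure at least $n^{-6}$, the points farther than $L/2$ from it have measure at most $e^{-cL^2}$.
* **Subadditivity of entropy.** Let $\Omega$ be a set of tuples of columns, and let $\Omega_j(g)$ be its section through $g$ in column $j$. Then $-\log\mathsf G(\Omega)\le-\sum_j\mathbb E[\log\mathsf G(\Omega_j(g))\mid g\in\Omega]$.

Let $w^\circ$ minimize $\mathbb EF$ over $\mathbb R^n$. It vanishes on null features by sign symmetry, and $\|w^\circ\|\le C\sqrt m$. Put $\kappa(w)=\lambda+\mathbb E\,\ell''(Z\|w\|/\sqrt m)$.

**Lemma 1.** Fix a constant $R$ and let $\mathcal V=\{w:\|w-w^\circ\|_0\le4k,\ \|w-w^\circ\|\le R\sqrt{kL}\}$. The following hold w.o.p.

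(a) $\|h(w^\circ)\|_\infty\le C\sqrt L$. Every submatrix of $B$ with at most $5k$ columns has norm at most $2$. If it also has at most $k$ rows, its norm is at most $C\sqrt{\psi L}$.

(b) For all $w\in\mathcal V$ and unit vectors $v$ with $\|v\|_0\le d\le4k$,

$$
\Big|v^\top\nabla^2F(w)v-\kappa(w)-\tfrac{(w\cdot v)^2}{m}\,\mathbb E\,\ell''''(Z\|w\|/\sqrt m)\Big|\le C\varepsilon(d).
$$

*Proof.* Part (a) follows from sub-Gaussian tails, the usual norm bound for Gaussian matrices, and union bounds.

For (b), put $x=w/\sqrt m$ and $x^\circ=w^\circ/\sqrt m$. Since $\ell''$ is even, the quadratic form equals $\lambda+m^{-1}\sum_i\ell''(A_ix)(A_iv)^2$. Gaussian integration by parts gives the stated mean. Split each summand into $\ell''(A_ix^\circ)(A_iv)^2$ and a remainder $\xi_i$.

The first part depends only on $v$. Bernstein's inequality with $s=CdL$ bounds its deviation by $C\sqrt{dL/m}$.

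The remainder satisfies $|\xi_i|\le\min\{1,|A_i(x-x^\circ)|\}(A_iv)^2$, so $\mathbb E|\xi_i|^p\le\psi L\,C^pp!$. With $s=CkL$, its deviation is at most $C\psi L$.

These values of $s$ allow union bounds over nets of mesh $n^{-C}$ for $v$ and for $(w,v)$, respectively. The bounds extend beyond the nets because all Lipschitz constants are w.o.p. polynomial in $n$. ∎

For the rest of this section, assume the conclusions of Lemma 1. Every $w\in\mathcal V$ has $\|Bw\|\le C\sqrt m$. So at least $0.9m$ entries of $\alpha(w)$ exceed $c$. Also $\kappa(w)-\lambda\ge c$.

Suppose the segment from $w$ to $w'=w+\Delta$ lies in $\mathcal V$, and let $H$ be any average of $\nabla^2F$ along it. Let $T$ be a set on which $w_jw'_j=0$. Let $T'$ be disjoint from $T$, with $|T\cup T'|\le4k$. Points of the segment have norm at most $\|\Delta\|\le C\sqrt{kL}$ on $T$, and $\kappa$ is $C/\sqrt m$-Lipschitz. Hence (b) gives

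$$
\|H_{TT}-\kappa(w)I\|\le C\Big(\varepsilon(|T|)+\frac{\|\Delta\|}{\sqrt m}\Big),\qquad \|H_{T'T}\|\le C\sqrt{\psi L}. \tag{1}
$$

The first bound is also at most $C\sqrt{\psi L}$.

Call a $k$-sparse $w$ *admissible* if $F(w)\le F(w^\circ)+kL$. The optimum is admissible because $w^\circ$ is feasible. By strong convexity and (a), there is a constant $R_0$, independent of $R$, such that admissible vectors satisfy $\|w-w^\circ\|\le R_0\sqrt{kL}$ and $\|h(w)\|_\infty\le R_0\sqrt{kL}$. We take $R$ to be a large multiple of $R_0$, so that all segments used below lie in $\mathcal V$.

**Lemma 2.** Let $w=w^S$ be admissible, with $h=h(w)$ and $\kappa=\kappa(w)$.

(a) Let $w'=w+\Delta$ be admissible and vanish outside a support $S'$ at distance $d\ge1$ from $S$. With $u=\Delta_{S\cap S'}$,

$$
F(w')-F(w)\ge\sum_{l\in S\setminus S'}\frac{\kappa w_l^2}2-\sum_{j\in S'\setminus S}\frac{h_j^2}{2\kappa}+\frac\lambda4\|u\|^2-C\Big(\varepsilon(d)+\frac{\|\Delta\|}{\sqrt m}\Big)\|\Delta\|^2 .
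$$

(b) Let $j\notin S$ and $l\in S$, with $|w_l|\le2R_0\sqrt{kL}$. With $b=(w_l^2+h_j^2)^{1/2}$,

$$
f(S-l+j)-f(S)\le\frac{\kappa w_l^2}2-\frac{h_j^2}{2\kappa}+C\Big(\varepsilon(1)+\frac b{\sqrt m}\Big)b^2 .
$$

*Proof.* Put $v=\Delta-u$. Since $h_S=0$, Taylor's formula gives $F(w')-F(w)=-h\cdot v+\frac12\Delta^\top H\Delta$. Apply (1) with $T=S\triangle S'$, and use

$$
u^\top Hu\ge\lambda\|u\|^2,\qquad |u^\top Hv|\le\tfrac\lambda4\|u\|^2+C\psi L\|v\|^2 .
$$

Part (a) follows from $v_l=-w_l$ and $-h_jv_j+\kappa v_j^2/2\ge-h_j^2/(2\kappa)$. For (b), set coordinate $l$ to zero and coordinate $j$ to $h_j/\kappa$, and apply (1) with $T=\{j,l\}$. ∎

## 3 Nearly Optimal Supports

We state the two main results before deriving them. For a feasible $x$, let $\operatorname{gap}(x)$ be its objective value minus $\eta_C$. Let $d(x)$ be the number of features of the optimal support on which $x$ vanishes.

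**Proposition 1 (Proximity).** With probability at least $1-1/n$, every feasible $x$ with $d(x)\ge L^6k^2/m$ satisfies

$$
\operatorname{gap}(x)\ge\frac{c\,d(x)^2}{mkL}.
$$

**Proposition 2 (Distant Near-Ties).** With probability at least $1-1/L$, some feasible $x$ satisfies

$$
d(x)\ge\frac{k^2}{mL^{20}}\qquad\text{and}\qquad\operatorname{gap}(x)\le\frac{2L^{34}k}{m^2}.
$$

Ignoring logarithms, the quadratic law of Proposition 1 charges $k^3/m^3$ at distance $k^2/m$. Proposition 2 shows that just below this distance, the smallest gap is lower by a factor of $k^2/m$.

### 3.1 Derivation of Proposition 1

From now on, $S,V,w,\alpha,h,\kappa$ refer to the optimum for $B$. Define

$$
\nu=\frac{\|\alpha\|}{\sqrt m},\qquad e=\frac\alpha{\|\alpha\|},\qquad\tau=\kappa\min_{l\in S}|w_l|,\qquad d_+=\lceil d_*L^6\rceil .
$$

Under Lemma 1, $c\le\nu\le1$. For $j\notin S$, the score $z_j=h_j/\nu$ is the inner product of $e$ with column $j$ of $\sqrt mB$.

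**Lemma 3.** The following hold w.o.p.

(a) $c\le\tau\le C\sqrt L$, and $|h_j|\le(1+C\psi L)\tau$ for all $j\notin S$.

(b) For $0\le\theta\le L$, let $M(\theta)$ count the null features with $|h_j+\kappa w_j|\ge\nu\theta$. If $M(\theta)\ge k/2$, then $Q(\theta)\ge ck/n$. If $M(\theta)\le2k$, then $Q(\theta)\le Ck/n$. In particular, $Q(\tau/\nu)$ has order $k/n$.

(c) For $\psi L\le t\le1/L$, at most $CkLt$ features $j\notin S$ have $|h_j|\ge(1-t)\tau$.

*Proof.* At least $k/2$ selected features are null, and their squared coefficients sum to at most $CkL$. So $\tau\le C\sqrt L$. Apply Lemma 2(b) to the smallest coefficient. Optimality first gives $h_j^2\le2\tau^2$. It then gives the stated bound on $h_j$, since $m^{-1/2}\le\psi$.

For (b), write $h-h(w^\circ)=-H(w-w^\circ)$. For every set $T$ of $\lceil k/4\rceil$ null features, (1) gives

$$
\|(h+\kappa w-h(w^\circ))_T\|\le C\sqrt{\psi L}\sqrt{kL}.
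$$

So all but $k/4$ null coordinates of this vector are $O(L\sqrt\psi)$. Put $\nu^\circ=\|\alpha(w^\circ)\|/\sqrt m=\nu+O(\sqrt{\psi L})$. For null $j$, the variables $z_j^\circ=h_j(w^\circ)/\nu^\circ$ are independent standard normals.

If $M(\theta)\ge k/2$, at least $k/4$ of the $|z_j^\circ|$ exceed $\theta-1/L$. If $M(\theta)\le2k$, at most $3k$ exceed $\theta+1/L$. Chernoff bounds for these two order statistics give the two implications. Finally, $M(\tau/\nu)\ge k/2$ and $M(\tau/\nu+1/L)\le k$. This proves (b), and with it $\tau\ge c$.

For (c), fix a set $J$ of features. If none of them is selected, then $e,\nu,\tau$ equal their values for the instance without $J$. Condition on that instance, assuming the bounds on $\nu$, $\tau$ and $Q(\tau/\nu)$ just proved. Consider the event that $\nu|z_j|$ lies between $(1-t)\tau$ and $(1+Ct)\tau$.

For null $j$, this event has probability at most $CLtk/n$, independently of the other columns. For non-null $j$, condition on all remaining coordinates. The negative log-density of $z_j$ then has second derivative at most $1+\Lambda^2/4$. So the density is bounded by $C$, and the event has probability at most $Ct\sqrt L$.

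These bounds sum over all features to at most $\mu=CkLt$. A union bound over $|J|=r=\lceil8\mu\rceil$ gives failure probability $\mu^r/r!\le2^{-r}$, where $r\ge d_*$. It suffices to treat dyadic $t$. ∎

Call $B$ *regular* if the conclusions of Lemmas 1 and 3 hold.

**Lemma 4.** Let $B$ be regular. Let $w'$ be a $k$-sparse vector for $B$, or for an extension $B\oplus g$ that satisfies Lemma 1 and has $\nu|e\cdot g|\le(1+\psi L^2)\tau$. Suppose $w'$ vanishes on exactly $d$ features of $S$, and put $\xi=F(w')-V$. Then

$$
\|w'-w\|^2\le C(\max\{\xi,0\}+dL). \tag{2}
$$

Let $u$ be the restriction of $w'-w$ to the other features of $S$. If $d\ge d_+$ and $\xi\le dL$, then

$$
\xi\ge\frac{cd^2}{kL}+\frac\lambda4\|u\|^2. \tag{3}
$$

*Proof.* Pad the support of $w'$ with features outside $S$ to obtain a support $S'$ at distance $d$. Strong convexity gives $\frac\lambda2\|w'-w\|^2\le\xi+C\sqrt{dL}\,\|w'-w\|$, which proves (2).

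For (3), $w'$ is admissible. Apply Lemma 3(c) with $t=cd/(kL)$, which is at least $c\psi L^5$. At least half of the features in $S'\setminus S$ have $\tau^2-h_j^2\ge t\tau^2$. The others have $\tau^2-h_j^2\ge-3\psi L^2\tau^2$. So the two sums in Lemma 2(a) contribute at least $cd^2/(kL)$.

By (2), the error term is at most $C\varepsilon(d)dL$. Its ratio to $d^2/(kL)$ is at most $C(L^{5/2}\sqrt{d_*/d}+L^3d_*/d)=o(1)$. ∎

*Proof of Proposition 1.* Put $\xi=m\operatorname{gap}(x)$. If $\xi\le dL$, use (3). Otherwise the claim follows from $d\le k$. ∎

### 3.2 Derivation of Proposition 2

The argument has three parts. Without a distant near-tie, a new feature is selected essentially when its score exceeds a sharp threshold. The unselected columns then behave like independent Gaussians truncated at that threshold. Finally, such solutions cannot follow a gradual change in the data, although the absence of near-ties forces them to.

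Set

$$
d_0=\lceil d_*L^{-4}\rceil,\qquad d_1=\lceil d_*L^{-20}\rceil,\qquad\Xi_0=\psi L^{34}.
$$

Let $\Gamma(B)$ be the minimum of $f(S')-V$ over supports at distance at least $d_1$ from $S$. Let $U$ be the set of unselected null features. Given a level $\Xi$, call $j\in U$ *pivotal* if $\Gamma(B)\le\Xi<\Gamma(B^{-j})$.

**Lemma 5.** For every $\Xi\le2\Xi_0$, a regular instance has at most $d_+$ pivotal features. For some deterministic $\Xi\in[\Xi_0,2\Xi_0]$, their expected number is at most $3d_1$.

*Proof.* Let $B$ be regular, and let $S'$ attain $\Gamma(B)\le2\Xi_0$. By (3), its distance $d$ is below $d_+$. Every pivotal feature lies in $S'\setminus S$. This proves the first claim, and bounds the count by $d_1$ when $d=d_1$.

If $d>d_1$, match each $j\in S'\setminus S$ with a distinct $l\in S\setminus S'$, and put $c_j=f(S'-j+l)-f(S')$. The new support has distance at least $d_1$ from $S$. Hence $c_j\ge0$ and $\Gamma(B^{-j})\le\Gamma(B)+c_j$.

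Apply both parts of Lemma 2 at $S'$. The quantities $b^2$ sum to at most $C\|w^{S'}-w\|^2\le CdL$, because $h(w)$ vanishes on $S$. Therefore

$$
\sum_jc_j\le f(S)-f(S')+C\varepsilon(d)dL\le\psi d_*L^{11}.
$$

The count, averaged over $\Xi\in[\Xi_0,2\Xi_0]$, is then at most $\psi d_*L^{11}/\Xi_0\le d_1$. Irregular instances contribute negligibly. ∎

Fix this $\Xi$ and let $\mathcal R=\{\Gamma>\Xi\}$. Say that $B$ *accepts* $g$ if $V(B\oplus g)<V(B)$. Acceptance is invariant under $g\mapsto-g$. Let $p(B)$ be the Gaussian measure of the columns that are not accepted. Almost surely, a null feature $j$ lies in $U$ exactly when $B^{-j}$ does not accept $g_j$.

**Lemma 6.** W.o.p. one can assign to $B$ a number $\bar d\in\{d_1,d_+\}$ and a threshold $\theta\in n^{-2}\mathbb Z\cap[1,L]$ such that, with $q=1-Q(\theta)$:

(a) at most $2\bar d$ features of $U$ have $|z_j|\ge\theta$;

(b) $ck/n\le Q(\theta)\le Ck/n$;

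(c) $n(q-p(B))\le L^4\sqrt{\bar d\,d_*}$.

Moreover, $\Pr(\mathcal R,\ \bar d=d_+)\le CL^{-13}$.

*Proof.* **Moving a column.** For $d\in\{d_1,d_+\}$, a *$d$-witness* for $g$ is a $k$-sparse vector for $B\oplus g$ with value below $V$, a coefficient $t>0$ on the new feature, and a residual $\alpha'$ satisfying $\|\alpha'-\alpha\|\le L\sqrt d$. Necessarily $t\le C\sqrt m$. Replacing $g$ by $g+v$ with $\|v\|\le L$ increases the value of the witness by at most

$$
-\frac{t\,\alpha'\cdot v}{\sqrt m}+\frac{t^2\|v\|^2}{8m}\le-t\Big(\nu\,e\cdot v-2L^2\sqrt{d/m}\Big). \tag{4}
$$

Let $\vartheta_d(B)$ be the least $\vartheta$ for which the columns that have a $d$-witness and satisfy $e\cdot g\le\vartheta$ have measure at least $n^{-5}/2$. Set it to $\infty$ if there is none. Given $B^{-j}$ with $\vartheta_d(B^{-j})$ finite, both $g_j$ and $-g_j$ are w.o.p. within $L$ of such a column. So (4) shows that w.o.p.

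$$
|z_j|<\vartheta_d(B^{-j})+L^3\sqrt{d/m}\qquad\text{for all }j\in U. \tag{5}
$$

**Choosing the threshold.** W.o.p., $B$ is regular and $B\oplus g$ satisfies Lemma 1 outside a set of $g$ of measure $n^{-10}$. Outside this set, Lemma 2(b) shows that $g$ is accepted whenever $\nu|e\cdot g|>(1+C\psi L)\tau$. By Lemma 3(b) and continuity, there is $\theta_0\le(1+\psi L^2)\tau/\nu$ such that

$$
\mathsf G\{g\text{ accepted},\ |e\cdot g|\le\theta_0\}=8n^{-5}. \tag{6}
$$

On a subset of measure at least $3n^{-5}$, Lemma 4 applies and the optimum of $B\oplus g$ has new coefficient $t>0$. By (3), its distance from $S$ is below $d_+$. By (2), it is a $d_+$-witness, and it is a $d_1$-witness if its distance is below $d_1$. At least one of the following classes of these $g$ has measure $n^{-5}$ or more:

1. the distance is below $d_1$;
2. the distance is at least $d_1$, and $t\le L^{15}$;
3. $t>L^{15}$.

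Choose the first such class $\mathcal C$. Put $\bar d=d_1$ for class 1 and $\bar d=d_+$ otherwise. Let $\theta$ be $\theta_0+L^3\sqrt{\bar d/m}$, rounded up to the grid.

For each $g\in\mathcal C$, the optimum uses at most $\bar d$ features of $U$. So at most $2\bar d$ features are used on more than half of $\mathcal C$. Every other $j\in U$ has $\vartheta_{\bar d}(B^{-j})\le\theta_0$, and (5) proves (a).

It follows that $M(\theta)\le2k$. Also $\theta\le\tau/\nu+1/L$. Lemma 3(b) now gives (b) and $1\le\theta_0\le\theta\le C\sqrt L$. By (6),

$$
q-p(B)\le8n^{-5}+C(\theta-\theta_0)\sqrt L\,k/n,
$$

which proves (c).

**Class 2 is rare on $\mathcal R$.** Consider the columns $g'$ with $\theta_0-\psi L^{19}/2\le e\cdot g'\le\theta_0$. They have measure at least $cd_*L^{19}/n$. Apart from measure $O(n^{-5})$, they are not accepted and lie within $L$ of a point of $\mathcal C$. By (4), $B\oplus g'$ then has a support at distance at least $d_1$ with value at most

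$$
V+L^{15}(\psi L^{19}/2+C\psi L^5)\le V+\Xi .
$$

If $B\in\mathcal R$, the new feature is therefore pivotal in $B\oplus g'$. By Lemma 5 and exchangeability of null features, a given null feature is pivotal with probability at most $Cd_+/n$. So $\mathcal R$ and class 2 occur together with probability at most $CL^{-13}$.

**Class 3 is rare.** In this case, (4) gives $V-V(B\oplus g')\ge cL^{14}$ whenever $e\cdot g'\ge\theta_0+1/L$ and $g'$ is within $L$ of a point of $\mathcal C$. These $g'$ have measure at least $ck/n$.

On the other hand, deleting a coefficient $t$ from a regular optimum costs at most $Ct^2$. The squared null coefficients sum to at most $CkL$. Exchangeability gives $\mathbb E[V-V(B\oplus g')]\le CkL/n$. So class 3 has probability at most $CL^{-13}$. ∎

Let $\mathcal G$ consist of $S$ and all columns outside $U$. Given $\mathcal G$, let $\Omega$ be the set of values of $(g_j)_{j\in U}$ for which $S$ is optimal and $\mathcal R$ holds. Conditionally on $\mathcal G$ and $\mathcal R$, these columns have law $\mathsf G(\cdot\mid\Omega)$.

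**Lemma 7.** If $\Pr(\mathcal R)\ge1/L$, there is an event $\mathcal E\subseteq\mathcal R$ of probability at least $1/(2L)$ on which $B$ is regular, Lemma 6(a)–(c) hold with $\bar d=d_1$, and

$$
\mathsf G(\Omega)\ge q^{|U|}\exp(-2d_*L^{-3}). \tag{7}
$$

*Proof.* Put $p_j=p(B^{-j})$. On $\mathcal R$, define

$$
X=\log\frac{q^{|U|}}{\mathsf G(\Omega)},\qquad Y=\log\frac{\prod_{j\in U}p_j}{\mathsf G(\Omega)} .
$$

The section of $\Omega$ in column $j$ has measure $p'_j=\Pr(\mathcal R,\ j\in U\mid B^{-j})$. If $p'_j>0$, then $B^{-j}\in\mathcal R$, and $p_j-p'_j$ is the conditional probability that $j$ is pivotal. Subadditivity of entropy and Lemma 5 give

$$
\mathbb E[Y;\mathcal R]\le\sum_{j\text{ null}}\mathbb E\Big[p'_j\log\frac{p_j}{p'_j}\Big]\le\sum_{j\text{ null}}\Pr(j\text{ pivotal})\le3d_1. \tag{8}
$$

Next we bound $Y$ from below. Deleting an unselected feature cannot make acceptance easier, so $p_j\ge p(B)$ for $j\in U$. By Lemma 6, w.o.p. $p(B)\ge1/2$ and

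$$
X\le Y+2L^4\sqrt{\bar d\,d_*}. \tag{9}
$$

Fix a grid value $\theta$ with $q\ge1/2$, and fix $r\in\{2d_1,2d_+\}$. The tuples with at most $r$ scores outside $(-\theta,\theta)$ have measure at most $(2n)^rq^{|U|}$. If $q^{|U|}/\mathsf G(\Omega)\le n^{-3r}$, their conditional probability is at most $n^{-r}$. A union bound over $\theta$ and $r$ shows that, on $\mathcal R$, w.o.p. $X\ge-6\bar dL$. By (9), $Y\ge-L^5\sqrt{\bar d\,d_*}$.

The exceptional events contribute negligibly to expectations. Indeed, the negative part $Y_-$ is at most $\sum_{j\in U}\log(1/p_j)$. This sum has second moment at most $n^2$, because $p\log^2p\le1$ on $[0,1]$. Thus Lemma 6 gives

$$
\mathbb E[Y_-;\mathcal R]\le L^5\sqrt{d_1d_*}+CL^{-13}L^5\sqrt{d_+d_*}+1\le Cd_*L^{-5}.
$$

By (8), the positive part obeys the same bound. Hence $\Pr(\mathcal R,\ Y>d_*L^{-3})\le CL^{-2}$. Combine this with (9) and Lemma 6. ∎

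Now fix a set $I$ of at most $2d_0$ rows, and obtain $B'$ by redrawing them independently. In the next two lemmas, primes refer to the optimum for $B'$. Residuals are positive, so we can define $\varphi\in[0,\pi/2]$ by $\cos\varphi=\sum_{i\notin I}e_ie'_i$.

**Lemma 8.** If $B$ and $B'$ are regular and $d_0\le|S\setminus S'|\le2d_0$, then $\sin\varphi\ge c\sqrt{d_0/m}$.

*Proof.* Put $\Delta=w'-w$. On $S\cup S'$, each objective has a gradient of norm at most $C\sqrt{d_0L}$ at its own optimum. Changing the rows in $I$ alters this gradient by at most $C\sqrt{d_0}$. Strong convexity gives $\|\Delta\|\le C\sqrt{d_0L}$. Consequently $\|\alpha-\alpha'\|\le C\sqrt{d_0L}$.

Let $v=\Delta_{S\triangle S'}$. Selected coefficients are bounded away from zero, so $\|v\|\ge c\sqrt{d_0}$. Let $\zeta$ equal $Bv$ outside $I$ and zero on $I$. By (1) and Lemma 1(a),

$$
\zeta\cdot(\alpha-\alpha')=(\kappa-\lambda)\|v\|^2+O\big(\sqrt{\psi L}\,\|v\|\|\Delta\|\big)\ge c\|v\|^2 .
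$$

Also,

$$
|\zeta\cdot\alpha|\le|v\cdot(h+\lambda w)|+2\|v\|\sqrt{|I|}\le C\sqrt{d_0L}\,\|v\| .
$$

Normalizing the residuals gives

$$
\zeta\cdot(e-e')\ge\frac{c\|v\|^2}{\sqrt m}-\frac{Cd_0L\|v\|}m\ge\frac{c\|v\|^2}{2\sqrt m}.
$$

Since $\|\zeta\|\le2\|v\|$, we obtain $2(1-\cos\varphi)\ge\sum_{i\notin I}(e_i-e'_i)^2\ge cd_0/m$. ∎

**Lemma 9.** Fix a constant $c_0>0$ and put $s=c_0\sqrt{d_0/m}$. Then, with $c$ depending also on $c_0$,

$$
\Pr\big(B,B'\in\mathcal E,\ |S\setminus S'|\le2d_0,\ \sin\varphi\ge s\big)\le\exp(-cd_*L^{-2}).
$$

*Proof.* The pair $(B,B')$ is exchangeable. At the cost of a factor of two, assume $\theta(B')\le\theta(B)$. Fix the value $\theta$ of $\theta(B)$; there are at most $n^3$ choices.

Let $Z,Z'$ be jointly Gaussian standard normals with correlation $\cos\varphi$, where $\sin\varphi\ge s$. We claim that

$$
\Pr(|Z|<\theta,\ |Z'|<\theta)\le q-csk/n. \tag{10}
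$$

By the Hermite expansion, the left side is nondecreasing in the correlation on $[0,1]$. So it suffices to take $Z'=\sqrt{1-s^2}\,Z+sZ''$ with $Z''$ an independent standard normal. Since $\theta s\le1$, the conditions $\theta-s<Z<\theta$ and $Z''>2$ force $Z'>\theta$. By Lemma 6(b), they have probability at least $csk/n$. This proves (10).

Condition on $B\in\mathcal R$, on $\mathcal G$, and on the new entries outside the columns $U$. We may assume (7). The old and new entries in the columns $U$ then have density at most $q^{-|U|}\exp(2d_*L^{-3})$ relative to independent Gaussians.

On the event in question, there is a set $J$ of at most $4d_1$ features such that every $j\in U\setminus(S'\cup J)$ has both scores in $(-\theta,\theta)$. There are at most $\exp(Cd_0L)$ choices of $(S',J)$.

Fix one choice and work under the independent Gaussian law. The columns in $S'$ determine the fit on $S'$, and therefore determine $e'$ and $\varphi$. Given these columns, at least $|U|-3d_0\ge n/2$ of the remaining pairs of scores are independent, and each obeys (10) if $\sin\varphi\ge s$. The total probability is thus at most

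$$
2n^3\,q^{-3d_0}\exp\big(2d_*L^{-3}+Cd_0L-csk\big).
$$

Here $q\ge1/2$ and $d_0L\le2d_*L^{-3}$, whereas $sk=c_0\sqrt{d_0d_*}\ge c_0d_*L^{-2}$. ∎

The final step uses the positivity argument for reversible chains of Huang & Sellke (2025). We include its short proof.

*Proof of Proposition 2.* Suppose $\Pr(\Gamma>2\Xi_0)\ge1/L$. Then Lemma 7 applies.

Let $K=2\lceil L\rceil$. Define a stationary chain of instances $B^{(0)},B^{(1)},\dots$ with $B^{(0)}=B$. Each step consists of $K$ updates, and each update redraws one uniformly chosen row. Call a step *good* if both endpoints lie in $\mathcal E$ and their optimal supports have distance below $d_1$.

**One step is often good.** The transition operator is an even power of a self-adjoint Markov operator. So both endpoints lie in $\mathcal E$ with probability at least $\Pr(\mathcal E)^2$.

Let $\bar F=\mathbb EF$ be the population objective, and let $F^{(1)}$ be the objective of $B^{(1)}$. If $I$ is the set of rows redrawn in the step, stationarity gives

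$$
\mathbb E\big[F^{(1)}(w)-V(B^{(1)})\big]=\mathbb E\big[F^{(1)}(w)-F(w)\big]=\frac{\mathbb E|I|}m\,\mathbb E\big[\bar F(w)-F(w)\big].
$$

On regular instances,

$$
\bar F(w)-\bar F(w^\circ)\le C\|w-w^\circ\|^2\le CkL,\qquad F(w^\circ)-F(w)\le h(w^\circ)\cdot(w-w^\circ)\le CkL .
$$

The difference $\bar F(w^\circ)-F(w^\circ)$ has mean zero. Irregular instances contribute negligibly, since $\|w\|\le C\sqrt m$ always. So the old optimum has expected excess at most $C\psi L^2$ in the new instance.

By Markov's inequality, this excess is larger than $\Xi$ with probability at most $CL^{-32}$. When it is not, and $B^{(1)}\in\mathcal R$, the two supports have distance below $d_1$. Hence a step is good with probability at least $L^{-3}$.

**Long good paths are not too unlikely.** Let $\mathsf T$ be the transition operator restricted to good steps. It is self-adjoint, because the chain is reversible and goodness is symmetric. Take the even number $r=2\lceil d_0/(2K)\rceil$. The spectral theorem and Jensen's inequality give

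$$
\Pr(\text{the first }r\text{ steps are good})=\langle1,\mathsf T^r1\rangle\ge\langle1,\mathsf T1\rangle^r\ge L^{-3r}=\exp(-o(d_0)). \tag{11}
$$

**Good paths contain a pair excluded by Lemma 9.** The path makes between $d_0$ and $2d_0$ updates. Suppose the distance from $S(B^{(0)})$ reaches $d_0$ along a good path. At the first such time it is at most $2d_0$, and Lemma 8 gives $\sin\varphi\ge c\sqrt{d_0/m}$.

Otherwise, the distance at time $r$ is below $d_0$. Each update has conditional probability at least $0.8$ of choosing a new row on which the initial residual exceeds $c$. Except with probability $\exp(-cd_0)$, at least $d_0/2$ such rows are redrawn. Then at time $r$ we have $\sin^2\varphi\ge\sum_{i\in I}e_i^2\ge cd_0/m$.

Apply Lemma 9 to each pair $(B^{(0)},B^{(t)})$, conditionally on the row indices. The probability in (11) is at most

$$
\exp(-cd_0)+r\exp(-cd_*L^{-2}),
$$

a contradiction. Thus $\Gamma\le2\Xi_0$ with probability at least $1-1/L$. Dividing by $m$ gives the stated gap. ∎

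## 4 Consequences for Screening

### 4.1 Results on One Added Observation

A bounded observation moves each standardized marginal correlation by about $m^{-1/2}$. One might therefore expect it to displace about $k/\sqrt m$ features. The largest effect is in fact the square of this number.

**Proposition 3 (Sensitivity).** With probability at least $1-2/L$, both statements below hold. Here $\hat x$ is any optimal solution of (CARD) after an observation with feature vector $a$ is appended, and $d(\hat x)$ is measured from the original optimum.

(a) For every $a$ with $\|a\|_\infty\le L$ and either label, $d(\hat x)\le L^6k^2/m$.

(b) For some $a$ with $\|a\|_\infty\le1$ and $\|a\|_2\le L^{45}$, and label $+1$, we have $d(\hat x)\ge k^2/(mL^{22})$.

*Proof.* Assume that $B$ is regular and $\Gamma\le2\Xi_0$, and absorb the label into $a$. Keep the variables $w=\sqrt m\,x$. The enlarged problem minimizes

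$$
F(w)+\ell(a\cdot w/\sqrt m)+\frac{\lambda}{2m}\|w\|^2 .
$$

The last term is $C/\sqrt m$-Lipschitz on a ball of radius $C\sqrt m$ containing all vectors considered. Let $\hat w=w+\Delta$ be optimal, and put $d=d(\hat x)$ and $\xi=F(\hat w)-V$.

For (a), comparison with $w$ gives

$$
\xi\le\frac{|a\cdot\Delta|+C\|\Delta\|}{\sqrt m}\le\|\Delta\| .
$$

By (2), $\|\Delta\|^2\le C(1+dL)$. If $d\ge d_+$, then $\xi\le dL$, and (3) gives

$$
\frac{cd^2}{kL}+\frac\lambda4\|u\|^2\le\frac{CL^{3/2}d}{\sqrt m}+L\sqrt\psi\,\|u\| .
$$

This forces $d\le CL^{5/2}\sqrt{d_*}<d_+$, a contradiction.

For (b), let $S'$ attain $\Gamma$, and choose $T\subseteq S\setminus S'$ with $|T|=d_1$. Put $a_j=-L^{45}\operatorname{sign}(w_j)/\sqrt{d_1}$ on $T$, and $a_j=0$ elsewhere. Then $a\cdot w^{S'}=0$. Both $w^{S'}$ and $\hat w$ lie within $C\sqrt{d_+L}$ of $w$, so comparing them gives

$$
\ell(a\cdot\hat w/\sqrt m)\le\log2+3\Xi_0 .
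$$

Since $\ell(r)\ge\log2-r/2$, it follows that

$$
\sum_{j\in T}\operatorname{sign}(w_j)\hat w_j\le6\Xi_0\sqrt{md_1}\,L^{-45}\le6d_1/L .
$$

But $\sum_{j\in T}|w_j|\ge cd_1$. Hence $cd_1\le\|\Delta\|^2\le C(1+dL)$, and $d\ge d_*L^{-22}$. ∎

### 4.2 Results on Screening Rules

A screening rule declares each feature included, excluded or free. It is *safe* if, on every input, its decisions agree with the support of every optimal solution.

**Corollary.** With probability at least $1-2/L$, the following hold.

(a) Let $\bar\eta\ge\eta_C+2L^{34}k/m^2$. Any fixings or cuts that retain all solutions of value at most $\bar\eta$ leave two supports at distance at least $k^2/(mL^{20})$.

(b) For every safe rule, at least $k^2/(mL^{22})$ features are either left free or change status when the observation of Proposition 3(b) is appended.

*Proof.* Part (a) follows from Proposition 2. For (b), take a feature of the original optimum that $\hat x$ omits. A safe rule cannot exclude it on the original input and cannot include it on the enlarged one. ∎

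Neither statement restricts computation. In particular, (a) applies to bound-based rules such as those of Deza & Atamtürk (2022), even if their conic bounds are replaced by exact optimal values of the restricted problems.

## 5 Conclusion

On Gaussian data with a budget above the true sparsity, objective values locate the optimal support to within $k^2/m$ features, up to logarithmic factors. This resolution does not improve as the optimality gap falls from $k^3/m^3$ to $k/m^2$. One bounded observation can displace the same number of features, despite a fixed ridge penalty. The effect persists until the sample size approaches $k^2$, well beyond the order $k\log n$ needed for estimation.

The results are asymptotic, and the logarithmic factors are too large to predict behavior on small instances. The observation in Proposition 3(b) is chosen with knowledge of the data. We do not prove the same lower bound for a randomly drawn observation, nor do we treat the ℓ₀-penalized form of the problem.
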